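\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}

\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bY}{\mathbf Y}
\newcommand{\nm}{\nu_{\min}}

\title{\Large Sparse Latent Class Analysis with Many Items and Many Classes: A Sharp Threshold for Dichotomous and Polytomous Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
In a sparse latent class model, several classes share the same response distribution on an item. Xu et al.\ (2026) proved that a stepwise search followed by an extended BIC recovers this pattern for dichotomous responses when the model is fixed and the sample size grows. We allow the number of items $J$ and the number of classes $K$ to grow, the gaps between distinct levels to shrink, and the responses to be polytomous. Let $n$ be the expected size of the smallest class, $\Delta$ the smallest gap on a Hellinger scale, and $M\ge3$ a bound on the number of levels per item. We show that simultaneous recovery for all items has the sharp threshold
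\[
n\Delta^2=\max\{8\log(JK),\,16\log(JM)\}.
\]
A refinement that solves one linear programme per item attains it without knowing $\Delta$ or $M$. Below it, every method fails in the worst case, even if the class memberships are revealed. Under a separation condition on the classes, the whole procedure runs in polynomial time, and it can attain the threshold when exact classification of the respondents is impossible. We also show that the stepwise procedure, suitably tuned, attains the threshold when $K=o(\log J)$, but that in general it needs $n\Delta^2$ of order $K+\log J$.
\end{abstract}

\section{Introduction}

Latent class analysis (LCA; \citealp{lh68,goodman74}) describes a population as a mixture of subgroups, each with its own response distribution on every item. A fitted model is much easier to read when one knows, item by item, which classes respond alike. \citet{chen17} estimated this pattern by regularised likelihood, \citet{rob20} extended their method to polytomous items, and \citet{bc24} studied identifiability. The work closest to ours is \citet{xu26}. For dichotomous items, they refine an unrestricted estimate by merging classes step by step, and they select a model by an extended BIC (EBIC). Their Theorem~1 gives selection consistency when the numbers of items and classes and all parameters are fixed. They leave the high-dimensional and polytomous cases open.

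Two other lines of work are relevant. For LCA with many items, \citet{lcg24}, \citet{lg25} and \citet{leegu26} give conditions for exact recovery of the memberships, and the first of these also develops inference for item parameters. They do not determine when the equality pattern can be recovered. If the memberships are observed, our problem becomes one of fusing the levels of a factor. There, \citet{sst21} and \citet{behdin26} obtain separation conditions of the optimal order for a single factor, without sharp constants. Sharp constants are known in related Gaussian problems. The constant $8$ appears in clustering with a small number of equally sized clusters \citep{ndaoud22,cy21}. The constant $16$ results when the support recovery threshold of \citet{bnst18} is applied to differences of two means. In sparse LCA, however, the number of groups is unknown and may be large, and groups of one or two classes can occur beside very large ones.

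This paper finds the sharp threshold for that problem, with no restriction on the relative sizes of the groups. We attain it by a refinement that applies to dichotomous and polytomous items alike (Theorem~\ref{thm:main}), and we prove a matching lower bound (Theorem~\ref{thm:lower}). We then return to the stepwise procedure. Theorem~\ref{thm:step} contains Theorem~1 of \citet{xu26} as a special case and shows that their procedure can be tuned to be optimal when there are few classes. Proposition~\ref{prop:limits} shows that it cannot be optimal when there are many. Lastly, Theorem~\ref{thm:init} supplies polynomial-time initial estimates that meet our requirements.

Several ingredients are borrowed. Our criterion is the linear relaxation of clique partitioning, also called correlation clustering \citep{gw89,bbc04}. Our contribution there is to prove that the relaxation is exact down to the information-theoretic limit. The initial estimate starts from spectral clustering with sample splitting, as in \citet{lg25}. It then removes the classification bias familiar from three-step LCA \citep{bch04}, using a variant of the determinantal equation of \citet{anderson54}; see also \citet{ahk12}.

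Section~\ref{sec:method} describes the method and states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Materials that follow.

\section{The Proposed Method}\label{sec:method}

\subsection{Latent Class Analysis}

There are $N$ independent respondents, $J$ items and a known number $K\ge2$ of classes. Item $j$ has $R_j\ge2$ categories. The response of respondent $i$ is coded as an indicator vector $\bY_{ij}=(Y_{ijc})_{c\le R_j}$. The membership $\xi_i$ equals $k$ with probability $\nu_k^*>0$. Given $\xi_i=k$, the vectors $\bY_{i1},\dots,\bY_{iJ}$ are independent with means $\bb^*_{1k},\dots,\bb^*_{Jk}$. We write $\bY_i$ and $\bb^*_{\cdot k}$ for the vectors obtained by stacking over items. For a dichotomous item we identify $\bb_{jk}$ with its first coordinate $\beta_{jk}$.

All dimensions and parameters may depend on $N$, and limits are taken as $N\to\infty$. The phrase ``with high probability'' means with probability tending to one. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Put
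\[
\nm=\min_k\nu_k^*,\qquad n=N\nm,\qquad L=\log(JK),\qquad D=\min_{k\ne l}\|\bb^*_{\cdot k}-\bb^*_{\cdot l}\|.
\]
Let $n_k$ be the number of respondents in class $k$. If the memberships were observed, one would use the \emph{oracle estimate}
\[
\nu_k^\circ=n_k/N,\qquad \bb^\circ_{jk}=n_k^{-1}\sum_{i:\,\xi_i=k}\bY_{ij}.
\]

\subsection{Sparse LCA}\label{sec:sparse}

The distinct vectors among $\bb^*_{j1},\dots,\bb^*_{jK}$ are the \emph{levels} of item $j$. The classes sharing a level form a \emph{block}, and the $m_j^*$ blocks form a partition $\mathcal C_j^*$ of $\{1,\dots,K\}$. The goal is to recover $\mathcal C_1^*,\dots,\mathcal C_J^*$ simultaneously.

We compare distributions by
\[
d(\mathbf p,\mathbf q)=2\|\sqrt{\mathbf p}-\sqrt{\mathbf q}\|,
\]
where roots are taken coordinatewise. For nearby dichotomous probabilities, $d(p,q)\approx|p-q|/\sqrt{q(1-q)}$. Let $\Delta$ be the smallest $d$-distance between two levels of the same item, and set
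\[
S=\sum_{j=1}^Jm_j^*,\qquad \Lambda=\max\{\log(JK),\,2\log S\}.
\]

\begin{exmp}
Two kinds of decision are hard. The first is whether a given class belongs to a large block or lies at distance $\Delta$ from it. This question can arise about $JK$ times, with error probability about $e^{-n\Delta^2/8}$ each time. The second is whether two classes form a block of their own or lie at distance $\Delta$ from each other. Their common level is unknown, so the error probability rises to about $e^{-n\Delta^2/16}$, but the question can arise only about $S$ times. These two decisions account for the two terms in $\Lambda$.
\end{exmp}

We recall the \emph{stepwise procedure} of \citet{xu26} for dichotomous items. Given an initial estimate $(\hat\nu_k,\hat\beta_{jk})$, let
\[
Q_j(\beta_1,\dots,\beta_K)=\sum_{k=1}^KN\hat\nu_k\{\hat\beta_{jk}\log\beta_k+(1-\hat\beta_{jk})\log(1-\beta_k)\}.
\]
At an interior maximiser of the marginal likelihood, the EM fixed-point equations show that this is their pseudo-likelihood. The classes are sorted by $\hat\beta_{jk}$. Starting from singletons, the procedure repeatedly merges the two adjacent groups whose pooling lowers the maximum of $Q_j$ least. Among the $K$ partitions on this path, it selects the minimiser of $-2Q_j+m\lambda$, where $m$ is the number of groups. They take $\lambda=\log N+2\log\rho$ with $\rho$ constant. We allow other values of $\lambda$.

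\subsection{Proposed Refinement Procedure}

The refinement takes an initial estimate $(\hat\nu_k,\hat\bb_{jk})$ and a cut-off $\hat\tau$, and it treats each item separately.

\medskip\noindent
{\bf Pairwise criterion.} Let $x_{kl}=x_{lk}$ record whether classes $k$ and $l$ are separated. For item $j$, we solve
\begin{equation}\label{eq:lp}
\begin{aligned}
&\text{minimise}&&F_j(x)=\sum_{k<l}\{\hat\tau-d(\hat\bb_{jk},\hat\bb_{jl})\}\,x_{kl}\\
&\text{subject to}&&0\le x_{kl}\le1,\qquad x_{kl}\le x_{ku}+x_{ul}\quad(k,l,u\text{ distinct}).
\end{aligned}
\end{equation}
The estimated partition $\tilde{\mathcal C}_j$ places $k$ and $l$ together when $x_{kl}=0$. Near the threshold, individual distances may fall on the wrong side of $\hat\tau$. The triangle constraints let the other pairs overrule them.

For a dichotomous item there is a faster option. One can minimise $F_j$ over partitions into intervals of the sorted classes, which takes $O(K^2)$ operations by dynamic programming \citep{fisher58}.

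\medskip\noindent
{\bf Choice of the cut-off.} Let $\hat n=N\min_k\hat\nu_k$ and $\hat h=\sqrt{L/\hat n}$. Divide $\mathbb R^{R_j}$ into cubes of side $\hat h$, and count the cubes that contain at least one of the $K$ points $2\hat\bb_{jk}^{1/2}$. Let $\hat S$ be the sum of these counts over the items. For a small fixed $\varepsilon>0$, take
\begin{equation}\label{eq:tau}
\hat\tau^2=2(1+\varepsilon)\max\{L,\,2\log\hat S\}/\hat n .
\end{equation}

\medskip\noindent
{\bf Initial estimate.} If a fraction of a class is misclassified, its average response can shift by an amount of the same order, and this may far exceed $\Delta$. Algorithm~\ref{alg:init} avoids the bias by cross-tabulating two classifications based on disjoint sets of items. The two unknown confusion matrices then enter as left and right factors, and they essentially cancel in \eqref{eq:pencil}.

\begin{algorithm}[ht]
\caption{Bias-corrected initial estimate}\label{alg:init}
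\begin{algorithmic}[1]
\State Split the respondents into two halves. In each half, compute the best rank-$K$ approximation of the matrix with rows $\bY_i^\top$. Apply a constant-factor approximation to $K$-means \citep{kanungo04} to its rows, giving $K$ centres.
\State Label each centre of the second half by the nearest centre of the first.
\State Assign the items independently and uniformly to three folds.
\State For each respondent $i$ and fold $a$, find the nearest centre of the \emph{other} half, using only the items in fold $a$. Let $\mathbf u_i^a\in\{0,1\}^K$ be its indicator. Set $\hat{\boldsymbol\nu}=N^{-1}\sum_i\mathbf u_i^1$.
\For{each item $j$, category $c$ and half $\mathcal H$}
\State With $a<a'$ the two folds not containing $j$, form
\[
\mathbf A_0=\sum_{i\in\mathcal H}\mathbf u_i^a(\mathbf u_i^{a'})^\top,\qquad
\mathbf A_1=\sum_{i\in\mathcal H}Y_{ijc}\,\mathbf u_i^a(\mathbf u_i^{a'})^\top .
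\]
\State For each $k$, let $\hat\beta_{jkc}^{\mathcal H}$ be the $t\in\{0,1/N,\dots,1\}$ that minimises $|G_{kk}(t)|$, where
\begin{equation}\label{eq:pencil}
\mathbf G(t)=\{\mathbf A_1-(t+\mathrm i\hat h)\mathbf A_0\}^{-1}(\mathbf A_1-t\mathbf A_0),\qquad \mathrm i=\sqrt{-1}.
\end{equation}
\EndFor
\State Average over the two halves, and rescale each $\hat\bb_{jk}$ to sum to one. If any step is undefined, return an arbitrary estimate.
\end{algorithmic}
\end{algorithm}

When $K$ is very large, possibly larger than $J$, we use a \emph{linking rule} instead. It is in the spirit of the covariance-difference statistic of \citet{bunea20}. Link respondents $i$ and $i'$ if
\[
\langle\bY_i-\bY_{i'},\,\bY_{i_1}-\bY_{i_2}\rangle<6\sqrt{J\log N}\quad\text{for all distinct }i_1,i_2\notin\{i,i'\}.
\]
The initial estimate consists of the proportions and mean responses of the connected components.

\subsection{Theoretical Results}

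Let $\lambda=\lambda_N$ be a deterministic sequence. After a suitable relabelling of the estimated classes, put $\delta=\max_{j,k}\|\hat\bb_{jk}-\bb^\circ_{jk}\|$.

\begin{assumption}\label{as:init}
$\max_k|\hat\nu_k/\nu_k^*-1|=o_p(1)$ and $n\delta^2=o_p(\lambda)$.
\end{assumption}

\begin{assumption}\label{as:int}
Every response probability $\beta^*_{jkc}$ is at least a fixed constant $b>0$. In particular, $R_j\le1/b$.
\end{assumption}

\begin{assumption}\label{as:lam}
$\lambda\to\infty$, $\lambda\ge L$ and $\lambda=o(n)$.
\end{assumption}

In a fixed model, every root-$N$ consistent estimate satisfies Assumption~\ref{as:init} when $\lambda\to\infty$. Theorem~\ref{thm:init} verifies this assumption in growing models.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:init}--\ref{as:lam} hold, fix $\varepsilon>0$, and suppose that
\[
\lambda\ge(1+\varepsilon)\Lambda,\qquad n\Delta^2\ge8\lambda .
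\]
\begin{enumerate}
\item Put $\tau=\sqrt{2\lambda/n}$. If $\hat\tau/\tau\to1$ in probability, then with high probability \eqref{eq:lp} has a unique solution for every $j$, and $\tilde{\mathcal C}_j=\mathcal C_j^*$ for all $j$. For dichotomous items, the dynamic programme returns the same partitions.
\item If $JK\to\infty$ and $\lambda=(1+\varepsilon)\Lambda$, then the cut-off \eqref{eq:tau} satisfies $\hat\tau/\tau\to1$ in probability.
\end{enumerate}
\end{theorem}

The data-driven procedure therefore succeeds once $n\Delta^2\ge(1+\varepsilon)\max\{8\log(JK),16\log S\}$. In a fixed model, part~1 with $\lambda=\log N$ gives selection consistency for polytomous items. The next result shows that neither constant can be lowered.

\begin{theorem}\label{thm:lower}
Let $3\le M\le K$, $JK\to\infty$, $L=o(n)$ and $\nu_1^*=\dots=\nu_{K-1}^*=\nm$. Let the constant $b$ satisfy $b\le1/(4R_j)$ for all $j$. Suppose that $\Delta_0>0$, $M\Delta_0=O(1)$ and, for a fixed $\varepsilon>0$,
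\[
n\Delta_0^2\le(1-\varepsilon)\max\{8\log(JK),\,16\log(JM)\}.
\]
Let $\mathcal B$ be the set of item parameters that satisfy Assumption~\ref{as:int}, $\max_jm_j^*\le M$ and $\Delta\ge\Delta_0$. Then any estimators $\hat{\mathcal C}_j$, even ones that use $\xi_1,\dots,\xi_N$, satisfy
\[
\inf_{\mathcal B}P(\hat{\mathcal C}_j=\mathcal C_j^*\text{ for all }j)\to0 .
\]
If $J\ge C_0\log N$ for a large absolute constant $C_0$, this remains true when $\mathcal B$ is restricted by $D^2\ge12\sqrt{J\log N}$.
\end{theorem}

The condition $M\Delta_0=O(1)$ costs nothing for dichotomous items, which have room for only $O(1/\Delta_0)$ levels. The first term of the threshold dominates exactly when $K>JM^2$. We turn next to the stepwise procedure.

\begin{theorem}\label{thm:step}
Let the items be dichotomous, let Assumptions \ref{as:init}--\ref{as:lam} hold, and let $N\delta^2=o_p(\lambda)$. For each $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$ and $b$, with the following property. If
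\[
\lambda\ge(2+\varepsilon)\log J+C_\varepsilon K,\qquad n\Delta^2\ge8\lambda,
\]
then with high probability the stepwise procedure with penalty $\lambda$ returns $\mathcal C_j^*$ for all $j$.
\end{theorem}

For a fixed model and $\lambda=\log N+2\log\rho$, this gives Theorem~1 of \citet{xu26}. For $K=o(\log J)$, the threshold is $(16+o(1))\log J$, and the stepwise procedure attains it with $\lambda$ slightly above $2\log J$. Neither the dependence of $\lambda$ on $J$ nor the term in $K$ is an artefact of the proof.

\begin{proposition}\label{prop:limits}
Let the items be dichotomous, let $\nu_k^*=1/K$ for all $k$, and let Assumption~\ref{as:int} hold. Run the stepwise procedure from the oracle estimate.
\begin{enumerate}
\item Let $K$, $\rho$ and $\varepsilon>0$ be fixed, and let $\lambda=\log N+2\log\rho$. If at least $N^{1/2+\varepsilon}$ items have a block of exactly two classes, then with high probability some partition is recovered incorrectly.
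\item Let $K\to\infty$ and $\log K=o(n)$. Suppose that $\beta^*_{j1}=\dots=\beta^*_{j,K-1}=1/2<\beta^*_{jK}\le3/4$ and $n\,d(\beta^*_{jK},1/2)^2\le c_*K$, where $c_*>0$ is a small absolute constant. Then with high probability $\mathcal C_j^*$ is not on the search path, so no penalty can select it.
\end{enumerate}
\end{proposition}

Thus the stepwise procedure needs $n\Delta^2$ of order $K+\log J$ in the worst case, whereas \eqref{eq:lp} needs only order $\log K+\log J$. It remains to verify Assumption~\ref{as:init}.

\begin{theorem}\label{thm:init}
Let Assumption~\ref{as:int} hold and let $L=o(n)$.
\begin{enumerate}
\item If $\nm D^2/\{K(1+J/N)\}\to\infty$, then Algorithm~\ref{alg:init} gives
\[
\max_k|\hat\nu_k/\nu_k^*-1|=o_p(1),\qquad\delta=o_p\big(\sqrt{L/N}\big)+O_p(L/n).
\]
\item If $D^2\ge12\sqrt{J\log N}$, then the linking rule returns the oracle estimate with high probability.
\end{enumerate}
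In both cases Assumption~\ref{as:init} holds for every $\lambda\ge L$. The condition $N\delta^2=o_p(\lambda)$ of Theorem~\ref{thm:step} then holds in case~2, and in case~1 if also $L=o(n\nm)$.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:init} hold along every admissible sequence of parameters, and $S\le JM$. They therefore give uniform recovery above the threshold over the restricted set in Theorem~\ref{thm:lower}. The upper and lower bounds match on this set, with no assumption left on the initial estimate.

Case~1 reaches beyond exact classification. For fixed $K$, fixed class proportions and $J=O(N)$, it asks only that $D\to\infty$. The Hellinger affinity of the two closest classes is at least $e^{-CD^2}$, with $C$ depending on $b$. So if $D^2=o(\log N)$, even the Bayes rule misclassifies $N^{1-o(1)}$ respondents on average. The pattern is nevertheless recovered at the same threshold as with observed memberships.

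\section{Discussion}\label{sec:disc}

We have located the boundary for recovering the sparse pattern of a latent class model, and we have shown that it can be reached in polynomial time. For users of the stepwise procedure there are two consequences. The EBIC penalty should grow with the number of items, and the search path becomes a limitation once $K$ is large relative to $\log J$.

The results are asymptotic, and we have not studied finite-sample performance. They take $K$ as known and keep the response probabilities away from zero. Sharpness refers to the least favourable class proportions with a given $\nm$, and the lower bound does not cover $M=2$. The conditions on $D$ are sufficient, and we do not claim that they are necessary. We have not shown that the marginal maximum likelihood estimate satisfies Assumption~\ref{as:init} in growing models. For polytomous items, \citet{xu26} also suggest looking for equal probabilities across categories within a class, and that second task is not treated here.

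\appendix
\section*{Supplementary Materials}

\section{Proofs}

Constants may depend on $b$, and $C$ may change from line to line. Chernoff's bound and $L=o(n)$ give
\begin{equation}\label{eq:counts}
\max_k|n_k/(N\nu_k^*)-1|=O_p\big(\sqrt{L/n}\big)=o_p(1).
\end{equation}
Whenever we condition on the memberships, we take them in a high-probability set on which this maximum tends to zero uniformly. If $\min_cq_c\ge b/2$, then $d(\mathbf p,\mathbf q)\le C\|\mathbf p-\mathbf q\|$ and
\begin{equation}\label{eq:local}
d(\mathbf p,\mathbf q)^2=(1+o(1))\sum_c(p_c-q_c)^2/q_c\qquad\text{uniformly as }\|\mathbf p-\mathbf q\|\to0 .
\end{equation}

\subsection{A deviation bound}

\begin{lemma}\label{lem:dev}
Let Assumptions~\ref{as:int} and~\ref{as:lam} hold, and put $d^\circ_{jk}=d(\bb^\circ_{jk},\bb^*_{jk})$. Then $\max_{j,k}d_{jk}^\circ=O_p(\sqrt{\lambda/n})$. Moreover, for each $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that, for any deterministic nonempty family $\mathcal F$ of sets of pairs $(j,k)$, with high probability
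\[
\sum_{(j,k)\in U}N\nu_k^*(d^\circ_{jk})^2\le(2+\gamma)\log|\mathcal F|+\gamma\lambda+C_\gamma|U|\qquad\text{for all }U\in\mathcal F .
\]
\end{lemma}

\begin{proof}
Condition on the memberships. The variables
\[
\zeta_{jk}=\big\|\sqrt{n_k}\,\mathrm{diag}(\bb^*_{jk})^{-1/2}(\bb^\circ_{jk}-\bb^*_{jk})\big\|
\]
are independent. The vector inside the norm is $n_k^{-1/2}$ times a sum of $n_k$ independent centred vectors. Each has norm at most $\sqrt{2/b}$ and covariance at most the identity. Apply Bernstein's inequality along each direction of a sufficiently fine fixed net of the unit sphere. Since $\lambda=o(n)$, for large $N$ this gives
\[
P(\zeta_{jk}>x)\le C\exp\{-x^2/(2+\gamma/4)\},\qquad0\le x\le2\sqrt\lambda,
\]
with $C$ depending on $\gamma$. As $JK\le e^\lambda$, we have $\max\zeta_{jk}\le2\sqrt\lambda$ with high probability. On this event \eqref{eq:local} gives $N\nu_k^*(d^\circ_{jk})^2=(1+o(1))\zeta_{jk}^2$ uniformly, which proves the first claim.

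The truncated variables $\bar\zeta_{jk}=\zeta_{jk}1\{\zeta_{jk}\le2\sqrt\lambda\}$ obey the tail bound for all $x\ge0$. Hence $E\exp\{\bar\zeta_{jk}^2/(2+\gamma/2)\}\le e^{c_\gamma}$ for a constant $c_\gamma$. By Markov's inequality,
\[
P\Big(\sum_U\bar\zeta_{jk}^2>(2+\gamma/2)\{\log|\mathcal F|+\gamma\lambda/3+c_\gamma|U|\}\Big)\le e^{-\gamma\lambda/3}/|\mathcal F| .
\]
A union bound over $\mathcal F$ finishes the proof, with $C_\gamma=3c_\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

{\bf Step 1: a good event.} The hypothesis gives $\Delta\ge2\tau$. Call two blocks of the same item \emph{neighbours} if their levels are within distance $3\tau$. The metric $d$ is Euclidean in the coordinates $2\sqrt{\mathbf p}$. Comparing volumes shows that a block and its neighbours number at most $V=4^{1/b}$.

Choose $\gamma\in(0,1)$ and $\kappa\in(0,1/2)$ with $(1+\varepsilon)^{-1}+2\gamma<(1-2\kappa)^2$. Put $r=\kappa^4/(8V)$ and
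\[
a_{jk}=\{d(\hat\bb_{jk},\bb^*_{jk})+|\hat\tau-\tau|\}/\tau .
\]
By Assumption~\ref{as:init} and the first claim of Lemma~\ref{lem:dev}, uniformly in $(j,k)$,
\[
a_{jk}^2\le N\nu_k^*(d_{jk}^\circ)^2/(2\lambda)+o_p(1).
\]
Apply Lemma~\ref{lem:dev} to the $JK$ singletons. Since $\lambda\ge(1+\varepsilon)L$, we get $\max a_{jk}^2\le(1+\varepsilon)^{-1}+\gamma+o_p(1)$.

Next apply it to the family of all blocks and all unions of two neighbours, which has at most $VS$ members. Since $\lambda\ge2(1+\varepsilon)\log S$, the sum of $a_{jk}^2$ over any such set $W$ is at most $\{2(1+\varepsilon)\}^{-1}+\gamma+o_p(1)|W|$, uniformly in $W$.

Thus, with high probability, for all items and all such $W$,
\begin{equation}\label{eq:good}
\max_ka_{jk}\le1-2\kappa,\qquad\sum_{k\in W}a_{jk}^2\le\tfrac12(1-2\kappa)^2+r|W| .
\end{equation}
Steps 2 and 3 are deterministic on this event. We fix an item and drop the index $j$.

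\medskip\noindent
{\bf Step 2: misleading pairs.} Let $x^*_{kl}$ be $0$ if $k$ and $l$ share a block, and $1$ otherwise. Define the margin
\[
g_{kl}=(1-2x^*_{kl})\{\hat\tau-d(\hat\bb_k,\hat\bb_l)\}/\tau .
\]
For a feasible $x$, put $y_{kl}=|x_{kl}-x^*_{kl}|$. Then
\begin{equation}\label{eq:diff}
F(x)-F(x^*)=\tau\sum_{k<l}g_{kl}y_{kl}.
\end{equation}
The triangle inequality and $\Delta\ge2\tau$ give $g_{kl}\ge1-a_k-a_l\ge-1$. If $k$ and $l$ lie in distinct blocks that are not neighbours, then $g_{kl}\ge2-a_k-a_l>0$.

Call a class $k$ \emph{central} if $a_k\le\kappa$, and \emph{peripheral} otherwise. By \eqref{eq:good}, a pair containing a central class has margin at least $\kappa$. Call a pair \emph{misleading} if its margin is not positive. A misleading pair consists of two peripheral classes, in the same block or in neighbouring blocks. Its \emph{host} is their common block or the larger of their two blocks, with ties broken arbitrarily.

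Let $U$ be the host of a misleading pair $\{k,l\}$. Then $a_k+a_l\ge1$, so \eqref{eq:good} yields
\[
\tfrac12\le a_k^2+a_l^2\le\tfrac12(1-2\kappa)^2+2r|U| .
\]
Hence $r|U|\ge\kappa(1-\kappa)\ge\kappa/2$. By \eqref{eq:good} again, the number of peripheral classes in any block of size at most $|U|$ is at most
\begin{equation}\label{eq:few}
\frac{1/2+r|U|}{\kappa^2}\le\frac{2r|U|}{\kappa^3}=\frac{\kappa|U|}{4V}.
\end{equation}
In particular, at least half of the classes in a host are central.

\medskip\noindent
{\bf Step 3: the triangle constraints.} Let $\{k,l\}$ be misleading, with $k$ in its host $U$, and let $u\in U$ be central. We claim that $y_{kl}\le y_{uk}+y_{ul}$. If $l\in U$, this is a constraint in \eqref{eq:lp}. If $l\notin U$, the constraint $x_{ul}\le x_{uk}+x_{kl}$ gives
\[
y_{kl}=1-x_{kl}\le x_{uk}+1-x_{ul}=y_{uk}+y_{ul}.
\]
Averaging over the central classes of $U$, we obtain
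\[
y_{kl}\le\frac2{|U|}\sum_{u\in U\text{ central}}(y_{uk}+y_{ul}).
\]

Sum this over all misleading pairs. Consider a term $y_{uv}$ with $u$ central and $v$ peripheral. It arises only from misleading pairs $\{v,v'\}$ whose host is the block $U$ of $u$. The class $v'$ is peripheral and lies in $U$ or in a neighbour of size at most $|U|$. By \eqref{eq:few}, there are at most $\kappa|U|/4$ such classes. Therefore
\begin{equation}\label{eq:charge}
\sum_{\text{misleading}}y_{kl}\le\frac\kappa2\sum_{\substack{u\text{ central}\\v\text{ peripheral}}}y_{uv}\le\frac12\sum_{\text{not misleading}}g_{kl}y_{kl}.
\end{equation}
Combining this with \eqref{eq:diff} and $g_{kl}\ge-1$ gives
\[
F(x)-F(x^*)\ge\frac\tau2\sum_{\text{not misleading}}g_{kl}y_{kl}\ge0 .
\]
If the last sum is zero, then $y$ vanishes on all pairs that are not misleading. By \eqref{eq:charge}, it then vanishes on all pairs. So $x^*$ is the unique solution.

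For a dichotomous item, the open $d$-balls of radius $\tau$ around the levels are disjoint intervals, and they contain the corresponding estimates. The true blocks are therefore intervals of the sorted classes, and the dynamic programme finds them. This proves part~1.

\medskip\noindent
{\bf Step 4: the data-driven cut-off.} Let $\lambda=(1+\varepsilon)\Lambda$. Step~1, applied with $\tau$ in place of $\hat\tau$, shows that $\max_{j,k}d(\hat\bb_{jk},\bb^*_{jk})<\tau$ with high probability. Since $L\le\Lambda\le2L$, the ratio $\tau/\hat h$ lies between two positive constants with high probability.

On these events the estimates from one block occupy $O(1)$ cubes. Each cube receives estimates from $O(1)$ blocks, because the levels are $2\tau$-separated. Hence $\log\hat S=\log S+O_p(1)$. As $\Lambda\to\infty$ and $\hat n/n\to1$ in probability, part~2 follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

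We use distributions that give mass $q\in[1/4,3/4]$ to the first category and spread the rest evenly. Distances and likelihood ratios are then those of Bernoulli variables. In the coordinate $\phi=2\arcsin\sqrt q\in[\pi/3,2\pi/3]$, two such distributions have distance $4\sin(|\phi-\phi'|/4)$ and Hellinger affinity $\cos\{(\phi-\phi')/2\}$. Since $n\Delta_0^2=O(L)=o(n)$, we have $\theta:=4\arcsin(\Delta_0/4)=(1+o(1))\Delta_0\to0$.

Fix the first $\lfloor J/2\rfloor$ items, with $q\in\{1/4,3/4\}$ in every class. If $J\ge C_0\log N$, then since $K\le N$, the Gilbert--Varshamov bound lets us make any two classes differ on at least $J/10$ of these items. This ensures $D^2\ge J/40\ge12\sqrt{J\log N}$, whatever the other items are. The other items are generated from $T$ independent fair bits, in one of two ways.

\emph{Case 1: $8\log(JK)\ge16\log(JM)$.} Class $K$ has $\phi=\pi/2$. For each item and each $k<K$, one bit decides whether $\phi=\pi/2$ or $\phi=\pi/2+\theta$. Here $T\ge JK/4$, and we put $I=n\Delta_0^2/8$.

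\emph{Case 2: $8\log(JK)<16\log(JM)$.} Let $s=\max\{1,\lfloor cM\rfloor\}$. The constant $c\le1/3$ is chosen so that $(2s+1)\theta\le\pi/6$ for large $N$. Note that $2s+1\le M\le K$. For each item and each $t\le s$, one bit decides whether classes $2t-1$ and $2t$ both have $\phi=\pi/2+2t\theta$, or have $\phi=\pi/2+(2t\mp\frac12)\theta$ respectively. All remaining classes have $\phi=\pi/2$. Here $T\ge cJM/4$, and we put $I=n\Delta_0^2/16$.

In both cases all the parameters lie in $\mathcal B$, the partitions determine the bits, and
\begin{equation}\label{eq:TI}
\log T-I\ge\varepsilon L/2-O(1).
\end{equation}

Condition on the memberships. Different bits govern disjoint, independent sets of responses. For one bit, let $P_0$ and $P_1$ be the two laws of these responses. Put $\ell=\log(P_1/P_0)$, $A=\sum\sqrt{P_0P_1}$ and $\bar P=\sqrt{P_0P_1}/A$. By Jensen's inequality, the Bayes error for this bit is
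\[
\tfrac12\sum\min(P_0,P_1)=\tfrac12A\,E_{\bar P}e^{-|\ell|/2}\ge\tfrac12A\exp(-E_{\bar P}|\ell|/2).
\]
The affinity formula gives $\log A=-(1+o(1))I$.

Under $\bar P$ the responses are independent, and the logit of each is the midpoint of its logits $\omega_0$ and $\omega_1$ under $P_0$ and $P_1$. Let $\psi(\omega)=\log(1+e^\omega)$. Each response contributes to $\ell$ a term with variance $O(\theta^2)$ and mean
\[
(\omega_1-\omega_0)\,\psi'\{(\omega_0+\omega_1)/2\}-\psi(\omega_1)+\psi(\omega_0)=O(\theta^3).
\]
So $E_{\bar P}|\ell|=O(n\theta^3+\sqrt n\,\theta)=o(L)$. Every bit thus has Bayes error at least $e^{-I-o(L)}$.

The posterior factorises over the bits. Hence no estimator finds all of them with probability above $\exp(-Te^{-I-o(L)})$, which tends to zero by \eqref{eq:TI}. The infimum over $\mathcal B$ is at most the average over the bits. \qed

\subsection{Proof of Theorem~\ref{thm:step}}\label{app:step}

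{\bf Step 1: merging costs.} Fix an item and put $w_k=N\hat\nu_k$. A group $G$ has weight $w_G=\sum_{k\in G}w_k$ and pooled estimate $p_G=\sum_{k\in G}w_k\hat\beta_k/w_G$. Merging $G$ and $G'$ raises $-2Q$ by
\[
c(G,G')=2\min_p\{w_G\mathrm{KL}(p_G\|p)+w_{G'}\mathrm{KL}(p_{G'}\|p)\},
\]
where $\mathrm{KL}$ is the Bernoulli divergence. The minimum is attained at the pooled mean.

This cost is nondecreasing in each weight. It also does not decrease when one mean moves away from the other. To see this, let $p_G\le p'\le p''$ and $p\in[p_G,p'']$, and put $\bar p=\min(p,p')$. Then $\mathrm{KL}(p_G\|\bar p)\le\mathrm{KL}(p_G\|p)$ and $\mathrm{KL}(p'\|\bar p)\le\mathrm{KL}(p''\|p)$. The other direction is symmetric.

A merge therefore cannot lower the cost at any remaining boundary between adjacent groups. It follows that \emph{the successive costs along the path are nondecreasing}. The selected partition includes every merge of cost below $\lambda$ and none of cost above $\lambda$.

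Put $H=w_Gw_{G'}/(w_G+w_{G'})$. Taylor expansion and \eqref{eq:local} give
\begin{equation}\label{eq:cost}
c(G,G')=(1+o(1))H\,d(p_G,p_{G'})^2,
\end{equation}
uniformly as $|p_G-p_{G'}|\to0$ with $p_G\in[b/2,1-b/2]$.

\medskip\noindent
{\bf Step 2: the noise.} Choose $\gamma>0$ with $2+\gamma\le(1-3\gamma)(2+\varepsilon)$, and set $C_\varepsilon=C_\gamma/(1-3\gamma)$. Apply Lemma~\ref{lem:dev} to the $J$ sets $\{j\}\times\{1,\dots,K\}$. With Minkowski's inequality and $N\delta^2=o_p(\lambda)$, it gives
\begin{equation}\label{eq:energy}
\max_j\sum_kw_k\,d(\hat\beta_{jk},\beta^*_{jk})^2\le(1-2\gamma+o_p(1))\lambda .
\end{equation}
The remaining claims hold for all items at once, with high probability. By \eqref{eq:energy}, every estimate is within $\sqrt{\lambda/n}<\Delta/2$ of its level. So the blocks are intervals of the sorted classes.

Call a group \emph{pure} if it lies in one block, and let $e_G$ be the distance from $p_G$ to the level of that block. For disjoint pure groups, Cauchy--Schwarz, \eqref{eq:local} and Jensen's inequality give
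\[
H(e_G+e_{G'})^2\le w_Ge_G^2+w_{G'}e_{G'}^2\le(1+o_p(1))\sum_kw_k\,d(\hat\beta_k,\beta_k^*)^2\le(1-\gamma)\lambda .
\]
If $G$ and $G'$ lie in the same block, then $c(G,G')<\lambda$ by \eqref{eq:cost}.

If they lie in different blocks, then $H\ge(1-o_p(1))n/2$ gives
\[
\sqrt H\,d(p_G,p_{G'})\ge\sqrt H\Delta-\sqrt{(1-\gamma)\lambda}\ge(1+\gamma/3)\sqrt\lambda .
\]
Move $p_{G'}$ towards $p_G$ until the left side equals $(1+\gamma/3)\sqrt\lambda$. This does not raise the cost. The two means are then $o(1)$ apart, so \eqref{eq:cost} shows that $c(G,G')>\lambda$.

\medskip\noindent
{\bf Step 3: the path.} While the current partition strictly refines $\mathcal C_j^*$, some adjacent pair of groups lies within a block. The next merge is then within a block and costs less than $\lambda$. So the path reaches $\mathcal C_j^*$. The following merge, if there is one, costs more than $\lambda$. By Step~1, $\mathcal C_j^*$ is selected. \qed

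\subsection{Proof of Proposition~\ref{prop:limits}}

We condition on the memberships and use Step~1 of Section~\ref{app:step}, with $w_k=n_k=(1+o(1))n$.

\medskip\noindent
{\bf Part 1.} Let $\{k,l\}$ be a block of an item, and put $x=\sqrt{(1+\varepsilon)\lambda/2}$. Consider the event that the standardised errors of $\beta^\circ_k$ and $\beta^\circ_l$ lie in $[x,x+1]$ and $[-x-1,-x]$ respectively. Since $x=o(n^{1/6})$, the de Moivre--Laplace local limit theorem shows that its probability is $e^{-(1+o(1))x^2}=N^{-(1+\varepsilon)/2+o(1)}$, uniformly over items.

On this event, \eqref{eq:cost} gives $c(\{k\},\{l\})=(2+o(1))x^2>\lambda$. So $\{k,l\}$ is not a selected group. These events are independent over at least $N^{1/2+\varepsilon}$ items, and one of them occurs with high probability.

\medskip\noindent
{\bf Part 2.} With high probability all estimates for the item lie in $[1/8,7/8]$. Then $c(G,G')$ is within absolute constant factors of the cost $H(p_G-p_{G'})^2$ of \citet{ward63}.

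Let $U=\{1,\dots,K-1\}$. For $G\subseteq U$, put $z_G=\sqrt n(p_G-1/2)$ and $v_G=(w_G/n)(1+z_G^2)^2$. The variables $z_{\{k\}}$ are independent with bounded eighth moments. By Chebyshev's inequality, with high probability,
\begin{equation}\label{eq:mom}
\sum_{k\in U}w_k(\beta_k^\circ-p_U)^2\ge K/5,\qquad\sum_{k\in U}v_{\{k\}}\le CK .
\end{equation}

Suppose that $\{U,\{K\}\}$ is on the path. Let $c_0=c(U,\{K\})$. For $t\ge1$, let $c_t$ be the cost of the merge that reduces $U$ from $t+1$ groups to $t$ groups. The Ward costs of these merges add up to the first sum in \eqref{eq:mom}. Hence $\sum_{t\ge1}c_t\ge c'K$ for an absolute constant $c'>0$.

Let $G_0,\dots,G_t$ be the consecutive groups of $U$ just before the merge with cost $c_t$. Put $\alpha_s=\arctan z_{G_s}-\arctan z_{G_{s-1}}$, so that $\sum_s\alpha_s\le\pi$. The mean value theorem and $H\le\min(w_G,w_{G'})$ give
\[
c_t\le c(G_{s-1},G_s)\le C(v_{G_{s-1}}+v_{G_s})\alpha_s^2,\qquad s=1,\dots,t .
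\]
By convexity of $(1+z^2)^2$ and \eqref{eq:mom}, $\sum_sv_{G_s}\le CK$. Take cube roots, sum over $s$ and apply H\"older's inequality. This gives $t\,c_t^{1/3}\le CK^{1/3}$, that is, $c_t\le CK/t^3$.

Also $c_t\le c_0$ by monotonicity. Hence $c'K\le t_0c_0+CK/t_0^2$ for every integer $t_0\ge1$. A large constant $t_0$ yields $c_0\ge c''K$, with $c''>0$ absolute. On the other hand,
\[
c_0\le Cn(\beta_K^\circ-p_U)^2\le Cc_*K+O_p(1).
\]
For small $c_*$, the two bounds are incompatible with high probability. \qed

\subsection{Proof of Theorem~\ref{thm:init}}

{\bf Case 2.} Condition on the memberships, so that every class has at least two members. For four distinct respondents, the inner product in the linking rule is a sum of $J$ independent terms in $[-2,2]$. By Hoeffding's inequality, it deviates from its mean by $6\sqrt{J\log N}$ or more with probability at most $2N^{-9/2}$. With high probability this happens for no quadruple.

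If $\xi_i=\xi_{i'}$, all the means are zero, so $i$ and $i'$ are linked. Otherwise, choose $i_1$ in the class of $i$ and $i_2$ in the class of $i'$. The mean is then at least $D^2\ge12\sqrt{J\log N}$, so they are not linked.

\medskip
For case~1, put $h=\sqrt{L/n}$ and $\eta=e^{-D^2/81}$. The hypothesis implies $\nm D^2\to\infty$, so $\eta=o(\nm^s)$ for every fixed $s$. We also have $K\le1/\nm$, and $L\to\infty$ because $D^2\le2J$.

\medskip\noindent
{\bf Step 1: the centres.} This step is a standard argument for spectral clustering; see, for example, \citet{lzz21}. In one half, let $\boldsymbol\Theta$ be the mean of the data matrix given the memberships, and let $\mathbf W$ be the noise matrix. For each category, the corresponding columns of $\mathbf W$ have independent, centred and bounded entries. Such an $N\times J$ matrix has norm $O_p(\sqrt N+\sqrt J)$ \citep[Theorem~4.4.5]{vershynin18}, and hence so does $\mathbf W$.

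The rank-$K$ approximation $\hat{\boldsymbol\Theta}$ satisfies $\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta\|\le2\|\mathbf W\|$. Therefore $\|\hat{\boldsymbol\Theta}-\boldsymbol\Theta\|_F^2\le8K\|\mathbf W\|^2$. Since $\boldsymbol\Theta$ has at most $K$ distinct rows, the matrix of fitted centres is within squared Frobenius distance $O_p\{K(N+J)\}$ of $\boldsymbol\Theta$.

With high probability each class has at least $n/3$ members in the half. So each $\bb^*_{\cdot k}$ has a centre within squared distance $O_p\{K(N+J)/n\}=o_p(D^2)$. With high probability, the centres can thus be labelled so that $\|\mathbf c_k-\bb^*_{\cdot k}\|\le D/30$ for all $k$, and the algorithm matches the two halves correctly. It suffices to analyse the estimate under this labelling, in which the centres of each half depend on that half only.

\medskip\noindent
{\bf Step 2: classification.} Fix $k\ne l$ and a fold, and let $d_0$ be the Euclidean distance between $\bb^*_{\cdot k}$ and $\bb^*_{\cdot l}$ on that fold. Each item contributes at most $2$ to $d_0^2$. By Chernoff's bound, $P(d_0<D/3)\le e^{-D^2/27}$. So with high probability $d_0\ge D/3$ for all pairs and folds.

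Condition on such folds and on accurate centres from the other half, and restrict all vectors to the fold. A member $i$ of class $k$ can be assigned to $l$ only if
\[
2\langle\bY_i-\bb^*_{\cdot k},\,\mathbf c_l-\mathbf c_k\rangle\ge\|\bb^*_{\cdot k}-\mathbf c_l\|^2-\|\bb^*_{\cdot k}-\mathbf c_k\|^2\ge0.8\,d_0^2 .
\]
Since $\|\mathbf c_l-\mathbf c_k\|\le1.2\,d_0$, Hoeffding's inequality bounds the probability of this by $e^{-d_0^2/9}\le\eta$.

The number of misclassified respondents is therefore $O_p(NK\eta)=o_p(n)$. With \eqref{eq:counts}, this proves the claim about $\hat\nu_k$, and it gives $\hat h/h\to1$ in probability. Moreover, let $\mathbf P$ be a confusion matrix, whose $(k,l)$ entry is the probability of assigning a member of class $k$ to $l$. Then $\|\mathbf P-\mathbf I\|\le2K\eta$.

\medskip\noindent
{\bf Step 3: the cross-tabulations.} Fix $j$, $c$ and $\mathcal H$. Condition also on the memberships and on the responses to item $j$ in $\mathcal H$. Let $\mathbf N$ be the diagonal matrix of class sizes in $\mathcal H$. Let $\bar y_k$ be the mean of $Y_{ijc}$ over class $k$ in $\mathcal H$, and let $\mathbf P$ and $\mathbf P'$ be the confusion matrices of folds $a$ and $a'$.

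By local independence, the vectors $\mathbf u_i^a$ and $\mathbf u_i^{a'}$, $i\in\mathcal H$, are mutually independent. Hence
\[
\mathbf A_0=\mathbf P^\top\mathbf N\mathbf P'+\mathbf E_0,\qquad\mathbf A_1=\mathbf P^\top\mathbf N\,\mathrm{diag}(\bar y_k)\mathbf P'+\mathbf E_1,
\]
where each of $\mathbf E_0$ and $\mathbf E_1$ is a sum of independent centred $K\times K$ matrices $\mathbf Z_i$ with $\|\mathbf Z_i\|\le2$. Both classifications of $i$ are correct except with probability at most $2K\eta$, so $E\|\mathbf Z_i\|_F^2\le4K\eta$.

For such matrices, the matrix Bernstein inequality \citep[Theorem~1.6]{tropp12} gives
\[
P\Big(\Big\|\sum_i\mathbf Z_i\Big\|\ge x\Big)\le2K\exp\Big(-\frac{x^2}{2\sigma^2+4x/3}\Big)\quad\text{whenever }\sigma^2\ge\sum_iE\|\mathbf Z_i\|_F^2 .
\]
By a union bound over the $O(J)$ choices of $(j,c,\mathcal H)$, all the error matrices have norm
\[
O_p\big(\sqrt{NK\eta L}+L\big)=O_p(nh\omega),\qquad\text{where }\omega=\sqrt{K\eta/\nm}+h\to0 .
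\]

\medskip\noindent
{\bf Step 4: cancellation.} All bounds in this step are uniform in $j,c,k,\mathcal H$ and $t$. For complex $z$ with $|z|\le2$, put $\mathbf D_z=\mathrm{diag}(\bar y_k-z)$. Step~3 gives
\[
\mathbf A_1-z\mathbf A_0=\mathbf P^\top\mathbf N(\mathbf D_z+\mathbf F_z)\mathbf P',\qquad\sup_z\|\mathbf F_z\|=O_p(h\omega).
\]
Take $z=t+\mathrm i\hat h$. Then $\|\mathbf D_z^{-1}\|\le1/\hat h$ and $\|\mathbf D_z^{-1}\mathbf D_t\|\le1$. So the inverse in \eqref{eq:pencil} exists with high probability. In spectral norm,
\[
\mathbf G(t)=(\mathbf P')^{-1}(\mathbf I+\mathbf D_z^{-1}\mathbf F_z)^{-1}(\mathbf D_z^{-1}\mathbf D_t+\mathbf D_z^{-1}\mathbf F_t)\mathbf P'=\mathbf D_z^{-1}\mathbf D_t+O_p(\omega),
\]
where we used $\|\mathbf P'-\mathbf I\|\le2K\eta=O(\omega)$. It follows that
\[
|G_{kk}(t)|=\frac{|\bar y_k-t|}{\{(\bar y_k-t)^2+\hat h^2\}^{1/2}}+O_p(\omega).
\]
At the grid point nearest to $\bar y_k$, this is $O_p(\omega)$, because $1/(Nh)\le h\le\omega$ for large $N$. The minimiser therefore satisfies $|\hat\beta^{\mathcal H}_{jkc}-\bar y_k|=O_p(h\omega)$.

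Finally, $\beta^\circ_{jkc}$ is a weighted mean of the values of $\bar y_k$ in the two halves. The weights are $1/2+O_p(h)$ by Chernoff's bound, and the two values differ by $O_p(h)$ by Hoeffding's inequality. Their plain average is thus within $O_p(h^2)$ of $\beta^\circ_{jkc}$. Rescaling changes the error by at most a constant factor. Hence
\[
\delta=O_p(h\omega)=O_p\Big(\sqrt{L/N}\,\sqrt{K\eta}/\nm+L/n\Big)=o_p\big(\sqrt{L/N}\big)+O_p(L/n).
\]
The last two assertions of the theorem follow by squaring this bound. \qed

\end{document}
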